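# A Korn inequality for Lie symmetries and the recovery of complete symmetry algebras without an ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods for Lie symmetries usually search a finite library of infinitesimal generators, and so cannot certify that no symmetry has been missed. This work recovers the complete local algebra of point symmetries of an unknown differential equation, whether finite- or infinite-dimensional, from noisy scattered values of a sufficiently rich family of solutions. The main tool is a Korn inequality: a vector field that approximately carries solutions to solutions is proportionally close to an exact symmetry. We prove it near generic points for all analytic ordinary and elliptic systems of order at least two, and for parabolic systems under a solvability condition that includes the heat equation. It fails for the Korteweg–de Vries equation. When it holds and $s$ is large enough, $N$ samples of a $\mathcal C^s$ family determine the algebra with error $N^{-(s-1)/(2s+n+m)}$, where $n+m$ counts the independent and dependent variables. This rate is minimax optimal, and its exponent involves neither the order of the equation nor the number of parameters in the family. An example shows that the same rate cannot hold for all equations.

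## 1 Introduction

Continuous symmetries are among the most useful structures that a differential equation (DE) can have. They produce similarity solutions, reduce order, and reveal linearizing changes of variables [14]. Several of these uses require the whole symmetry algebra. Linearizability of a partial differential equation (PDE), for example, is signaled by an infinite-dimensional subalgebra.

For a known DE, the algebra is the solution space of a linear system called the determining equations. Its size can be found by differential elimination [17], and symbolic-numeric versions of this procedure accept inexact coefficients [3, 11]. These methods need the equation as input.

Data-driven methods instead work from samples. Nullspace methods treat subalgebras of a prescribed finite-dimensional algebra [2, 15]. For DEs, generators have been represented by neural networks [8, 12], fixed libraries [6], and adaptively built symbolic libraries [10]. Gurcan, Ustun and Cinbis [4] refine a dictionary until the computed dimension stabilizes, and make no completeness claim if it does not.

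The closest work is that of Kreider, Harlim and Huang [9]. They treat integration constants as additional independent variables and read the gradient of the unknown equation from the data. For $N$ exact samples of a $d$-dimensional $\mathcal C^{\ell+1}$ manifold, they state the error bound $N(\log N/N)^{\ell/d}$, assuming a finite ansatz and a spectral gap. They identify the nullspace of the full invariance operator as the ideal target, but set it aside because it can be infinite-dimensional. They also leave noise open.

In this work, we recover that full nullspace from noisy data. Enlarging a library does not by itself achieve this, because an oscillatory vector field may have a small residual without being near any symmetry. We therefore first prove the stability estimate

$$\operatorname{dist}_{L^2}(X,\mathfrak g)\lesssim\inf\{\|QX-h\|_{L^2}: h\text{ solves the linearized equation}\}.\tag{1.1}$$

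Here $\mathfrak g$ is the symmetry algebra and $QX$ is the first-order displacement of the solutions under $X$. Korn's inequality is the analogous statement for rigid motions. Theorem 4.2 gives the precise local estimate and shows that its ellipticity hypothesis is essentially necessary when $\mathfrak g$ is finite-dimensional.

We then construct from the data an ellipsoid of vector fields. With high probability, it contains the entire unit ball of $\mathfrak g$ in a Sobolev norm, and each of its elements is close to a true symmetry (Theorem 4.3). Under the Korn inequality its error is minimax optimal (Theorem 4.4). The rate is that of estimating one derivative of a function of $n+m$ variables [22], however large the jet space is. To our knowledge, these are the first convergence guarantees for the complete symmetry algebra of an unknown DE.

The proofs use several classical ideas: coercive estimates for overdetermined systems [20], local solvability of constant-coefficient and analytic elliptic systems [16, 21], and one-step correction with sample splitting [1]. Weak residuals were used for equation discovery in [13].

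In §2 we formulate the invariance condition without an ansatz, and in §3 we describe the estimator. The error analysis is in §4, examples are in §5, and §6 discusses limitations. The appendices contain three supporting proofs.

## 2 Lie symmetries and their determining equations

### 2.1 Equations and families of solutions

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z=(x,u)$ and $D=n+m$. Fix integers $p=p_1\ge2$ and $1\le p_i\le p$. A multi-index $J$ has weight $[J]=\sum_iJ_i/p_i$. Put $\mathcal I=\{J:[J]\le1\}$ and $J_*=(p,0,\dots,0)$. We consider systems

$$\partial_1^pu=F(y_u),\qquad y_u=\big(x,(\partial^Ju)_{J\in\mathcal I\setminus\{J_*\}}\big).\tag{2.1}$$

The orders $p_i$ are known, and $F$ is unknown. Ordinary differential equations (ODEs) and elliptic systems have this form locally, with all $p_i=p$. An evolution equation is solved for a highest spatial derivative, and time is given order one.

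As in [9], the data come from a family of solutions $u(w)$, where $w=(x,C)$ and $C$ collects free constants. The family is defined on the closure of a bounded open box $\Omega\subset\mathbb R^d$. The symbols $\partial^J$ and $\nabla$ refer to $x$ only. We write $\pi_u(w)=(x,u(w))$, and drop the subscript $u$ when there is no ambiguity.

**Definition 2.1.** The family is *rich* if $w\mapsto\big(x,(\partial^Ju)_{|J|\le p,\,J\ne J_*}\big)$ is a submersion on $\overline\Omega$.

The jets of a rich family fill an open part of the equation manifold. In particular $y_u$, $\pi$ and $(\pi,\nabla u)$ are submersions, and $d>D$. Every analytic equation (2.1) has rich families, by the Cauchy–Kovalevskaya theorem with polynomial Cauchy data.

### 2.2 The invariance condition

For any $v$ such that $y_v$ is a submersion, define

$$a[v]=(\nabla_w\partial_1^pv)(\nabla_wy_v)^\dagger,\qquad B^\dagger=B^\top(BB^\top)^{-1}.$$

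Differentiating (2.1) shows that $a[u]=F'(y_u)$. Let $l_{J_*}=I$, and for the other $J\in\mathcal I$ let $l_J$ be minus the block of $a[v]$ belonging to $\partial^Jv$. For a vector field $X=(\xi,\eta)$ on $\mathbb R^D$, put

$$L_v=\sum_{J\in\mathcal I}l_J\partial^J,\qquad Q_vX=\eta\circ\pi_v-(\nabla v)\,\xi\circ\pi_v,\qquad\mathcal P_vX=L_vQ_vX.\tag{2.2}$$

Thus $L_u$ is the linearization of (2.1). By the prolongation formula [14, §2.3], $\mathcal P_uX=0$ is Lie's invariance condition on the sampled open part of the equation manifold. For a ball $Z\subset\mathbb R^D$, our target is

$$\mathfrak g(Z)=\{X\in\mathcal C^p(Z):\mathcal P_uX=0\text{ on }\pi^{-1}(Z)\}.$$

For $\chi\in\mathcal C_c^\infty(Z)$, write $P_v^\chi X=(\chi\circ\pi_v)\mathcal P_vX$. Residuals are measured weakly. For $k=0,1$, let $W_k$ be the completion of $\mathcal C_c^\infty(\Omega;\mathbb R^m)$ in the first norm below, and let $|\cdot|_k$ be the dual norm:

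$$\|\psi\|_{W_k}^2=\sum_{J\in\mathcal I}\|\partial^J\psi\|_{H^k(\Omega)}^2,\qquad|f|_k=\sup_{\|\psi\|_{W_k}\le1}|\langle f,\psi\rangle|.\tag{2.3}$$

Then $\|f\|_{H^{-p-1}(\Omega)}\lesssim|f|_1\le|f|_0\le\|f\|_{L^2}$. Sobolev spaces on balls and boxes are spaces of restrictions. They have a common extension operator [18], so the usual interpolation inequalities hold, including at negative orders.

### 2.3 Ellipticity and reducibility

In this subsection $u$ is smooth and rich. Give each component of $u$ the order $p$, and extend the weight $[\alpha]$ to multi-indices in $z$. By the chain rule, $\partial^J(g\circ\pi)$ involves only derivatives $\partial^\alpha g$ with $[\alpha]\le[J]$. Hence $\mathcal PX(w)$ involves derivatives of $X$ of weight at most one. The terms of weight one have the symbol

$$\Gamma_w(\nu)=\Big(\sum_{[J]=1}l_J(w)(\mathrm i\nu^w)^J\Big)\big(-\nabla u(w),\ I\big).\tag{2.4}$$

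Here $\nu=(\nu_1,\dots,\nu_n,\nu_u)\in\mathbb R^D$, with $\nu_i^w=\nu_i+\nu_u\cdot\partial_iu(w)$ if $p_i=p$, and $\nu_i^w=\nu_i$ otherwise.

**Definition 2.2.** The determining equations are *elliptic* at $z_0\in\pi(\Omega)$ if, for every real $\nu\ne0$, the matrices $\Gamma_w(\nu)$ with $w\in\Omega$ and $\pi(w)=z_0$ have no common nonzero null vector in $\mathbb C^D$.

**Lemma 2.1.** *Suppose that $\sum_{[J]=1}l_J(w)(\mathrm i\zeta)^J$ is invertible for all $w$ and all real $\zeta\neq0$, as it is for ordinary, elliptic and parabolic systems. Then the determining equations are elliptic at every point of $\pi(\Omega)$.*

*Proof.* By richness, $\nabla u$ takes an open set of values on every nonempty open subset of $\pi^{-1}(z_0)$. Given $\nu\ne0$, there is therefore such a subset on which $\nu^w\ne0$. A common null vector $(\xi,\eta)$ satisfies $\eta=(\nabla u)\xi$ on this subset, so it is zero. ∎

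Let $\pi_*$ denote integration over the fibers of $\pi$, that is, the adjoint of $g\mapsto g\circ\pi$. For $\theta\in\mathcal C_c^\infty(\Omega;\mathbb R^m)$, the expression

$$\mathcal D_\theta X=\pi_*(\theta\cdot\mathcal PX)$$

is a linear differential operator in $z$ with smooth coefficients. The equations $\mathcal D_\theta X=0$ are the *determining equations*. A *consequence* is the result of applying a linear differential operator with smooth coefficients to finitely many $\mathcal D_\theta X$.

**Definition 2.3.** The determining equations are *reducible* at $z_0$ if, near $z_0$, there are matrix differential operators $S,T$ with smooth coefficients and $A$ with constant coefficients such that:

1. $X-STX$ and $ATX$ are consequences;
2. $Sc$ is a symmetry for every smooth local solution of $Ac=0$.

This formalizes the familiar description of a symmetry algebra by arbitrary constants, arbitrary functions of some variables, and solutions of equations such as the heat equation. The following facts are derived in Appendix A.

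**Proposition 2.1.** *Let $F$ be analytic. There is an open dense set of points $z_0\in\pi(\Omega)$, called generic, with the following properties.*

1. *Near $z_0$, the pointwise conditions $\mathcal PX(w)=0$ have a basis $\mathcal DX=0$ with analytic coefficients, whose rows are consequences.*
2. *There is an analytic operator $\mathcal D_1$ with $\mathcal D_1\mathcal D=0$ such that every analytic germ $f$ at $z_0$ with $\mathcal D_1f=0$ equals $\mathcal DY$ for an analytic germ $Y$.*
3. *If the germs of symmetries at $z_0$ form a finite-dimensional space, the determining equations are reducible at $z_0$.*

*If $F$ is a polynomial independent of $(x,u)$, they are reducible at every point of $\pi(\Omega)$.*

## 3 Numerical approximation

We observe

$$U_i=u(w_i)+\sigma e_i,\qquad i=1,\dots,N.\tag{3.1}$$

The $w_i$ are i.i.d. with an unknown density between $1/M$ and $M$ on $\Omega$. The $e_i$ are independent standard Gaussian vectors, independent of the $w_i$, and $0\le\sigma\le M$. We assume $u\in\mathcal C^s$ for an integer $s$, and set

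$$\ell=s-1,\qquad b=\Big(\frac{\log N}N\Big)^{\frac1{2s+d}},\qquad\epsilon=N^{-\frac s{2s+D}},\qquad K=\big\lceil N^{\frac D{2s+D}}\big\rceil.\tag{3.2}$$

Fix balls $Z_2\Subset Z_1\Subset Z_0$ centered at $z_0$, and cutoffs $\chi_j\in\mathcal C_c^\infty(Z_{j-1})$ equal to one on $Z_j$.

### 3.1 Approximation of the family

Split the sample into two halves. On the first half, fit polynomials of degree $\ell$ by least squares on cells of side comparable to $b$. Join them with a smooth partition of unity to obtain $\hat u$. On the second half, make the same fits on cells of side comparable to $N^{-1/(2s)}$, and call the resulting piecewise polynomial $\tilde u$. The function $\hat u$ has accurate derivatives, while $\tilde u$ has small bias.

### 3.2 Approximation of the invariance condition

Write $P_j=P_u^{\chi_j}$ and $\hat P_j=P_{\hat u}^{\chi_j}$. The error in $\hat P_j$ decays at a rate that depends on $d$. To remove this dependence, we test the residual in only $K$ directions and correct each test to first order.

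The operator $\hat P_2:H^\ell(Z_0)\to W_1^*$ is compact by Lemma 4.1 below. Let $\psi_1,\dots,\psi_K\in W_1$ be the Riesz representatives of its leading left singular vectors. Integration by parts defines $G_v(X,\psi)\in L^2(\Omega)$ through

$$\langle G_v(X,\psi),\delta\rangle=\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\langle P^{\chi}_{v+\tau\delta}X,\psi\rangle.\tag{3.3}$$

With $\chi=\chi_2$, the corrected tests are

$$r_j(X)=\langle\hat P_2X,\psi_j\rangle+\langle G_{\hat u}(X,\psi_j),\tilde u-\hat u\rangle.\tag{3.4}$$

They are linear in $X$. For a tolerance $\Lambda$, the estimate is the ellipsoid

$$\hat{\mathcal G}=\Big\{X:\ \|X\|_{H^\ell(Z_0)}^2+\frac{|\hat P_1X|_1^2}{\Lambda^2b^{2s}}+\frac{\sum_{j\le K}r_j(X)^2}{\Lambda^2\epsilon^2}\le3\Big\}.\tag{3.5}$$

**Algorithm 1 (ansatz-free symmetry recovery).**

1. Compute $\hat u$ and $\tilde u$. If $y_{\hat u}$ is not a submersion, return $\{0\}$.
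2. Form $\hat P_1$ and $\hat P_2$ from (2.2).
3. Compute $\psi_1,\dots,\psi_K$ and the functionals (3.4).
4. Return $\hat{\mathcal G}$ and the principal axes of its restriction to $L^2(Z_2)$.

## 4 Error analysis

We first prove the Korn inequality, then use it to bound the error of Algorithm 1, and finally show that the bound is optimal.

### 4.1 A Korn inequality

We recall the solvability theorem for constant-coefficient systems.

**Theorem 4.1 (Ehrenpreis, Malgrange, Palamodov; see [16]).** *Let $A$ be a matrix of constant-coefficient operators, and let the rows of $A_1$ generate the relations among its rows. Let $B$ be convex and open. If $f$ is a distribution on $B$ with $A_1f=0$, then $Ac=f$ has a distribution solution on $B$. If $f$ is smooth, $c$ can be chosen smooth.*

We also use the following consequence of the Baire and open mapping theorems.

**(OM)** If a Banach space is the union of the ranges of countably many bounded operators defined on Banach spaces, then one of these operators is onto. Every element then has a preimage of comparable norm.

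**Assumption 4.1.** The family $u$ is smooth and rich, the determining equations are elliptic at $z_0$, and at least one of the following holds:

- (a) the determining equations are reducible at $z_0$;
- (b) $F$ is analytic, all $p_i$ equal $p$, and $z_0$ is generic.

Throughout this subsection, $Z$ is a ball centered at $z_0$, and $\chi\in\mathcal C_c^\infty(Z)$ equals one near $z_0$. All other balls are concentric with $Z$.

**Lemma 4.1.** *Let $v$ be bounded in $\mathcal C^{2p+2}$, with the least singular value of $\nabla_wy_v$ bounded below. Then, uniformly in $v$,*

$$\|g\circ\pi_v\|_{L^2(\Omega)}\lesssim\|g\|_{L^2},\qquad|P_v^\chi X|_k\lesssim\|X\|_{H^{-k}(Z)}\quad(k=0,1).$$

*Proof.* Cover $\Omega$ by boundedly many small boxes, on each of which $\pi_v$ can be completed by linear functions to a bi-Lipschitz chart. A change of variables gives the first bound. By duality, $(\pi_v)_*$ is bounded on $L^2$.

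Let $V_i$ be the $i$th column of $(\nabla_w\pi_v)^\dagger$. For compactly supported $f$, we have $\partial_{z_i}(\pi_v)_*f=(\pi_v)_*\operatorname{div}(fV_i)$. Hence $(\pi_v)_*$ is also bounded from $H_0^1$ to $H^1$. Finally,

$$\langle P_v^\chi X,\psi\rangle=\Big\langle X,\ (\pi_v)_*\big[(-\nabla v,I)^\top L_v^*\big((\chi\circ\pi_v)\psi\big)\big]\Big\rangle.$$

The second argument is supported in $\operatorname{supp}\chi$ and has $H^k$ norm $\lesssim\|\psi\|_{W_k}$. ∎

Let $\mu$ be the Fourier multiplier with symbol $(1+\sum_i\nu_i^{2p_i}+|\nu_u|^{2p})^{1/2}$.

**Lemma 4.2.** *Let $u$ be smooth and rich. If $\varphi\in\mathcal C_c^\infty$ is supported in $\{\chi=1\}$, then*

$$\|\mu^{-1}\varphi\mathcal D_\theta X\|_{H^{-k}}\lesssim|P^\chi X|_k\qquad(k=0,1).\tag{4.1}$$

*If the determining equations are elliptic at $z_0$, there is a finite system $\mathcal D_\Theta=(\mathcal D_\theta)_{\theta\in\Theta}$ with the following property. For small balls $Z'\Subset Z''$, any $\varphi\in\mathcal C_c^\infty(Z'')$ equal to one near $\overline{Z'}$, all real $q,l$, and every distribution $Y$,*

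$$\|Y\|_{H^q(Z')}\lesssim\|\mu^{-1}\varphi\mathcal D_\Theta Y\|_{H^q}+\|Y\|_{H^{-l}(Z'')}.\tag{4.2}$$

*Proof.* We have $\langle\varphi\mathcal D_\theta X,g\rangle=\langle P^\chi X,\theta\,(\varphi g)\circ\pi\rangle$. The chain rule, together with $|\nu^\alpha|\lesssim\mu(\nu)$ for $[\alpha]\le1$, gives $\|\theta\,(\varphi g)\circ\pi\|_{W_k}\lesssim\|\mu g\|_{H^k}$. This proves (4.1).

Fix $\nu\neq0$. By ellipticity, finitely many matrices $\Gamma_w(\nu)$ over $z_0$ stack to an injective matrix. Choose the $\theta$ to be coordinate vectors times approximate identities on the fiber at these points. The resulting system has an injective weight-one symbol near $(z_0,\nu)$. By weighted homogeneity and compactness, one finite set $\Theta$ works for all $\nu\ne0$ and all $z$ near $z_0$.

The multipliers $\nu^\alpha/\mu(\nu)$ with $[\alpha]\le1$ lie in the symbol class $S^0_{1/p,0}$, and they tend to zero at infinity when $[\alpha]<1$. Therefore $\mu^{-1}\varphi\mathcal D_\Theta$ has a symbol in this class that is uniformly injective for large $\nu$ near $\overline{Z'}$. Such an operator has a local left parametrix in the same class, bounded on every $H^q$ [5]. Applying the parametrix, after cutting off $Y$ outside a neighborhood of $\operatorname{supp}\varphi$, gives (4.2). ∎

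The last term in (4.2) cannot be removed by the usual compactness argument, because the domain shrinks and the kernel may be infinite-dimensional. The next lemma replaces that argument.

**Lemma 4.3.** *Under Assumption 4.1, there are a ball $B'$ and an integer $l$ with the following property. For every $X\in L^2(Z)$, the determining equations have a distribution solution $X^\natural$ on $B'$ with*

$$\|X-X^\natural\|_{H^{-l}(B')}\lesssim|P^\chi X|_1.\tag{4.3}$$

*If $u$ is smooth and rich and the determining equations are merely reducible at $z_0$, then for every small ball $Z'$ there is an $l$ such that*

$$\operatorname{dist}_{L^2(Z')}(X,\mathfrak g(Z'))\lesssim\|P^\chi X\|_{H^l(\Omega)},\qquad X\in H^{l+p}(Z).\tag{4.4}$$

*Proof.* Let $B$ be a small ball with $\chi=1$ near $\overline B$. By (4.1), every consequence is bounded by a multiple of $|P^\chi X|_1$ in some negative Sobolev norm on $B$.

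*Case (a).* For some $q$, the function $f=ATX$ lies in the Banach space

$$\mathcal F=\{f\in H^{-q}(B):A_1f=0\},$$

with norm $\lesssim|P^\chi X|_1$. Fix $B'\Subset B$. By Theorem 4.1, $\mathcal F$ is the union over $j$ of the projections of the Banach spaces

$$\{(f,c)\in\mathcal F\times H^{-j}(B'):Ac=f\text{ on }B'\}.$$

By (OM), for one fixed $j$ we can solve $Ac=ATX$ with $\|c\|_{H^{-j}(B')}\lesssim|P^\chi X|_1$. Put $X^\natural=S(TX-c)$. Mollifying $TX-c$ shows that $X^\natural$ is locally a limit of symmetries, so it solves the determining equations. Since

$$X-X^\natural=(X-STX)+Sc,$$

we obtain (4.3).

For (4.4), first take $X$ smooth. The map $A:\mathcal C^\infty(B)\to\ker A_1$ is a surjection of Fréchet spaces, hence open. Thus the infimum of $\|Sc\|_{L^2(Z')}$ over smooth solutions of $Ac=ATX$ is bounded by a fixed Sobolev norm of $ATX$ on $B$. Both $ATX$ and $X-STX$ are consequences, so the preceding identity gives (4.4). The general case follows by density.

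*Case (b).* Let $\mathcal D$ be the analytic system of Proposition 2.1. Its symbol of order $p$ is injective, so $\mathcal D^*\mathcal D$ is a square elliptic system. By local solvability of such systems, on a small ball $B$ we can solve

$$\mathcal D^*\mathcal DY=\mathcal D^*\mathcal DX,\qquad\|Y\|_{H^{-1}(B)}\lesssim\|\mathcal DX\|_{H^{-p-1}(B)}\lesssim|P^\chi X|_1.$$

Then $f=\mathcal D(X-Y)$ has $H^{-p-1}(B)$ norm $\lesssim|P^\chi X|_1$.

We claim that each component $f_i$ satisfies a scalar analytic elliptic equation $R_if_i=0$ near $z_0$, with $R_i$ independent of $X$. We use two facts about coherent modules over the ring of analytic differential operators [7, Ch. 2]:

- The characteristic variety of a submodule is contained in that of the module.
- For a cyclic module, it is the common zero set of the principal symbols of the operators that annihilate the generator.

The module of the system $\mathcal D^*\mathcal DV=0$ has no nonzero real characteristic covectors. The same is therefore true of the submodule generated by $(\mathcal DV)_i$. Hence finitely many operators $R_{ij}$ annihilate $(\mathcal DV)_i$ for every solution $V$, and their principal symbols have no common nonzero real zero at $z_0$. Take $R_i=\sum_j(-\Delta)^{k_j}R_{ij}^*R_{ij}$, with the $k_j$ chosen to equalize the orders. Setting $V=X-Y$ proves the claim.

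After shrinking $B$, consider the Banach space

$$\mathcal F=\{f\in H^{-p-1}(B):R_if_i=0\text{ for all }i,\ \mathcal D_1f=0\}.$$

Its elements are analytic by elliptic regularity. By Proposition 2.1, each equals $\mathcal DY'$ on a ball of some radius $1/j$, with $Y'$ square integrable there. By (OM), one ball $B'$ works for all $f$, with $\|Y'\|_{L^2(B')}\lesssim\|f\|_{\mathcal F}$. Now $X^\natural=X-Y-Y'$ solves $\mathcal DX^\natural=0$ and satisfies (4.3). ∎

**Theorem 4.2 (Korn inequality).** *Let Assumption 4.1 hold, and let $Z'$ be a sufficiently small ball. For every $X\in L^2(Z)$ there is a smooth symmetry $X^\natural\in\mathfrak g(Z')$ such that*

$$\|X-X^\natural\|_{H^{-k}(Z')}\lesssim|P^\chi X|_k\quad(k=0,1),\qquad\|X^\natural\|_{H^q(Z')}\lesssim\|X\|_{L^2(Z)}\quad(q\ge0),\tag{4.5}$$

*with constants independent of $X$.*

*Conversely, let $u$ be smooth and rich, with $\mathfrak g(Z')$ finite-dimensional. If the estimate for $k=0$ holds, then the condition of Definition 2.2 holds at $z_0$ with $\overline\Omega$ in place of $\Omega$.*

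*Proof.* Take $X^\natural$ from Lemma 4.3, and small balls $Z'\Subset Z''\Subset B'$. Since $\mathcal D_\Theta(X-X^\natural)=\mathcal D_\Theta X$, estimates (4.1)–(4.3) give

$$\|X-X^\natural\|_{H^{-k}(Z')}\lesssim|P^\chi X|_k+|P^\chi X|_1\le2|P^\chi X|_k.$$

Applying (4.2) to $X^\natural$, followed by (4.3) and Lemma 4.1, gives

$$\|X^\natural\|_{H^q(Z')}\lesssim\|X^\natural\|_{H^{-l}(Z'')}\lesssim\|X\|_{L^2(Z)}.$$

Thus $X^\natural$ is smooth, and it is a symmetry because it solves all the determining equations. The converse is proved in Appendix B. ∎

If $Lh=0$ on $\pi^{-1}(Z)$, integration by parts gives $|P^\chi X|_0\lesssim\|QX-h\|_{L^2(\pi^{-1}(Z))}$. The case $k=0$ therefore implies (1.1).

### 4.2 Convergence of the estimator

Let $\mathcal S(M)$ be the set of rich families that solve some equation (2.1), satisfy $\|u\|_{\mathcal C^s}\le M$, and have the least singular value of $\nabla_wy_u$ at least $1/M$.

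Let $\mathcal S^*(M)$ be the subset whose Korn constants are at most $M$. That is, for $j=1,2$, every $X\in H^\ell(Z_{j-1})$ admits $X^\natural\in\mathfrak g(Z_j)$ with

$$\|X-X^\natural\|_{H^{-1}(Z_j)}\le M|P_jX|_1,\qquad\|X^\natural\|_{H^\ell(Z_j)}\le M\|X\|_{H^\ell(Z_{j-1})}.\tag{4.6}$$

By Theorem 4.2, every family satisfying Assumption 4.1 belongs to $\mathcal S^*(M)$ for some $M$, provided that $\chi_1,Z_1,\chi_2,Z_2$ are chosen in this order with the balls small enough.

For a set $\mathcal G$ of vector fields, we measure both missed and spurious symmetries:

$$\mathcal L(\mathcal G,u)=\max\Big\{\sup_{X\in\mathfrak g(Z_0),\ \|X\|_{H^\ell}\le1}\operatorname{dist}(X,\mathcal G),\ \ \sup_{X\in\mathcal G}\operatorname{dist}(X,\mathfrak g(Z_2))\Big\}.$$

Here and below, distances are taken in $L^2(Z_2)$. This error is meaningful for algebras of any dimension.

From now on we assume

$$s\ge2p+3+d/2.\tag{4.7}$$

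Then $H^\ell(Z_0)\subset\mathcal C^{2p+2}(\overline{Z_0})$. Also $(2s-2p-3)/(2s+d)\ge1/2$, so $b^{2s-2p-3}\le\epsilon$ for large $N$. We need the following standard regression bounds, proved in Appendix C.

**Proposition 4.1.** *Uniformly on $\mathcal S(M)$, with probability tending to one, $\|\hat u-u\|_{\mathcal C^k}\lesssim b^{s-k}$ for $0\le k\le s$. Moreover, with probability tending to one, the second-half sample locations are such that*

$$\mathbb E\big[\langle g,\tilde u-u\rangle^2\mid\text{locations}\big]\lesssim\|g\|_{L^2}^2/N\qquad\text{for every fixed }g.$$

**Lemma 4.4.** *Let $\gamma\in(0,1)$. There is a $\Lambda$ such that, for large $N$ and every $u\in\mathcal S(M)$, the following holds with probability at least $1-\gamma$. The bounds on $\hat u$ in Proposition 4.1 hold, and for all $X\in H^\ell(Z_0)$,*

$$|(\hat P_1-P_1)X|_1\le\Lambda b^s\|X\|_{H^\ell},\tag{4.8}$$

$$\Big(\sum_{j\le K}\big(r_j(X)-\langle P_2X,\psi_j\rangle\big)^2\Big)^{1/2}\le\Lambda\epsilon\|X\|_{H^\ell},\tag{4.9}$$

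$$\|(\hat P_2-P_2)X\|_{L^2}\lesssim b^{s-p-1}\|X\|_{H^{p+1}(Z_1)}.\tag{4.10}$$

*Proof.* Work on the events of Proposition 4.1, and put $\delta=u-\hat u$. For large $N$, every $v$ on the segment from $\hat u$ to $u$ satisfies the hypotheses of Lemma 4.1.

By (2.2), $P_v^\chi X$ is linear in $(\partial^\alpha X)\circ\pi_v$, $|\alpha|\le p$. Its coefficients are smooth functions of $w$ and of the derivatives $\partial_w^\beta\partial^Jv$ with $J\in\mathcal I$ and $|\beta|\le1$. Its derivative in the direction $\delta$ therefore has the form

$$\sum_{J\in\mathcal I,\ |\beta|\le1}c_{J\beta}\,\partial_w^\beta\partial^J\delta,\tag{4.11}$$

where $c_{J\beta}$ is linear in $(\partial^\alpha X)\circ\pi_v$, $|\alpha|\le p+1$, and vanishes outside $\pi_v^{-1}(\operatorname{supp}\chi)$. Integrating (4.11) along the segment and using Lemma 4.1 gives (4.10).

The set $\mathcal I$ is closed under lowering indices. Integration by parts in (4.11) thus gives

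$$G_v(X,\psi)=\sum_{|\alpha|\le2p+2}g_\alpha(\psi)\,(\partial^\alpha X)\circ\pi_v,\qquad\|g_\alpha(\psi)\|_{L^2}\lesssim\|\psi\|_{W_1}.\tag{4.12}$$

Integrating (3.3) along the segment, with $\|\delta\|_{L^2}\lesssim b^s$, proves (4.8).

By Taylor's formula,

$$r_j(X)-\langle P_2X,\psi_j\rangle=\langle G_{\hat u}(X,\psi_j),\tilde u-u\rangle+\langle R(X),\psi_j\rangle,$$

where

$$\|R(X)\|_{L^2}\lesssim\|\delta\|_{\mathcal C^{p+1}}^2\|X\|_{\mathcal C^{p+2}}\lesssim b^{2s-2p-2}\|X\|_{H^\ell}.$$

By Bessel's inequality, the remainder contributes $\lesssim\epsilon\|X\|_{H^\ell}$ to (4.9).

For the other term, let $(X_a)$ be an orthonormal basis of $H^\ell(Z_0)$. Sobolev embedding gives $\sum_a|\partial^\alpha X_a(z)|^2\lesssim1$ for $|\alpha|\le2p+2$. By (4.12), $\sum_a\|G_{\hat u}(X_a,\psi_j)\|_{L^2}^2\lesssim1$. These functions depend only on the first half of the sample. Conditionally on that half and on all locations, Proposition 4.1 yields

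$$\mathbb E\sum_{j\le K}\sum_a\langle G_{\hat u}(X_a,\psi_j),\tilde u-u\rangle^2\lesssim K/N\lesssim\epsilon^2.$$

The double sum is a squared Hilbert–Schmidt norm, so it bounds the squared operator norm. Markov's inequality gives (4.9). ∎

We can now prove the recovery theorem.

**Theorem 4.3.** *Assume (4.7), let $\gamma\in(0,1)$, and take $\Lambda$ from Lemma 4.4. For large $N$ and every $u\in\mathcal S(M)$, the following statements hold with probability at least $1-\gamma$.*

1. *The ellipsoid $\hat{\mathcal G}$ contains every $X\in\mathfrak g(Z_0)$ with $\|X\|_{H^\ell}\le1$. The error $\mathcal L(\hat{\mathcal G},u)$ is bounded by a deterministic sequence, depending on $u$, that tends to zero.*
2. *Suppose that $u$ is smooth, the determining equations are reducible at $z_0$, and $Z_2$ is small enough. Then, with a constant depending on $u$, and with $\kappa$ independent of $s$,*
$$\mathcal L(\hat{\mathcal G},u)\lesssim(\log N/N)^{\frac{s-\kappa}{2s+d}}.$$
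3. *If $u\in\mathcal S^*(M)$, then, with a constant independent of $u$,*
$$\mathcal L(\hat{\mathcal G},u)\lesssim N^{-\frac{s-1}{2s+n+m}}.$$

*Proof.* Work on the event of Lemma 4.4. For a symmetry in the unit ball, (4.8) and (4.9) bound each of the three terms in (3.5) by one. This proves the containment. In the other direction, every $X\in\hat{\mathcal G}$ satisfies

$$\|X\|_{H^\ell}\le\sqrt3,\qquad|P_1X|_1\lesssim b^s,\qquad|\Pi P_2X|_1\lesssim\epsilon,\tag{4.13}$$

where $\Pi$ is the orthogonal projection of $W_1^*$ onto the $K$ chosen singular vectors.

*Part 1.* Consider any sequence $X_i$ bounded in $H^\ell$ with $|P_1X_i|_1\to0$. A subsequence converges in $\mathcal C^p$. Its limit satisfies $P_1X=0$, and so is a symmetry on $Z_2$. Hence the distance to $\mathfrak g(Z_2)$ tends to zero uniformly over the fields satisfying the first two bounds in (4.13).

*Part 2.* By (4.13), $P_1X$ is $O(b^s)$ in $H^{-p-1}(\Omega)$ and $O(1)$ in $H^{s-p-1}(\Omega)$. Take $l$ from (4.4) and put $\kappa=l+p+1$. For $s\ge\kappa$, interpolation gives $\|P_1X\|_{H^l}\lesssim b^{s-\kappa}$, and (4.4) gives the claim. For $s<\kappa$ the claim is trivial.

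*Part 3.* We apply the Korn inequality twice. First, (4.6) with $j=1$ gives $X^\natural\in\mathfrak g(Z_1)$ such that $Y=X-X^\natural$ satisfies

$$\|Y\|_{H^{-1}(Z_1)}\lesssim b^s,\qquad\|Y\|_{H^{s-1}(Z_1)}\lesssim1.\tag{4.14}$$

By interpolation, $\|Y\|_{H^{p+1}(Z_1)}\lesssim b^{s-p-2}$. Extend $Y$ to $Z_0$ with bounded $H^\ell$ norm. Since $\chi_2$ is supported in $Z_1$, we have $P_2X=P_2Y$.

By Lemma 4.1, $\hat P_2$ factors boundedly through the embedding $H^{s-1}(Z_0)\to H^{-1}(Z_0)$. Extension to a torus and Fourier truncation approximate this embedding by an operator of rank at most $K$, with error $O(K^{-s/D})$. Hence $\|(I-\Pi)\hat P_2\|\lesssim K^{-s/D}\le\epsilon$. Together with (4.10) and (4.13), this gives

$$\begin{aligned}|P_2X|_1&\le|\Pi P_2X|_1+|(I-\Pi)\hat P_2Y|_1+|(P_2-\hat P_2)Y|_1\\&\lesssim\epsilon+\epsilon+b^{s-p-1}b^{s-p-2}\lesssim\epsilon.\end{aligned}$$

Now (4.6) with $j=2$ gives $V\in\mathfrak g(Z_2)$ such that $X-V$ is $O(\epsilon)$ in $H^{-1}(Z_2)$ and $O(1)$ in $H^{s-1}(Z_2)$. Interpolation yields

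$$\|X-V\|_{L^2(Z_2)}\lesssim\epsilon^{(s-1)/s}=N^{-(s-1)/(2s+D)}.\qquad∎$$

For finite-dimensional algebras, a spectral gap now follows as a conclusion.

**Corollary 4.1.** *Suppose that $\mathfrak g(Z_2)$ has dimension $r<\infty$ and that its elements extend to symmetries in $H^\ell(Z_0)$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the semi-axes of $\hat{\mathcal G}$ in $L^2(Z_2)$, and let $\boldsymbol\Theta$ contain the principal angles between $\mathfrak g(Z_2)$ and the span of the first $r$ axes. On the event of Theorem 4.3, for some $c>0$ independent of $N$,*

$$\alpha_r\ge c,\qquad\alpha_{r+1}\le\mathcal L(\hat{\mathcal G},u),\qquad\|\sin\boldsymbol\Theta\|_2\le\mathcal L(\hat{\mathcal G},u)/c.$$

*Only the middle bound is asserted when $r=0$. Whenever the error decays polynomially, exactly $r$ semi-axes exceed $1/\log N$ for large $N$.*

*Proof.* The number $\alpha_{k+1}$ is the smallest uniform error in approximating the ellipsoid by a $k$-dimensional subspace, and the first $k$ axes attain it. The ellipsoid contains a ball of fixed radius $c$ in $\mathfrak g(Z_2)$ and lies within $\mathcal L$ of that space. This gives the first two bounds. The same ball lies within $\alpha_{r+1}$ of the span of the first $r$ axes, which gives the third. ∎

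**Remark 1.** For exact data, take $b=(c_0\log N/N)^{1/d}$ with $c_0$ large, and omit the last term of (3.5). Appendix C and (4.14) then give $\mathcal L\lesssim(\log N/N)^{\ell/d}$ on $\mathcal S^*(M)$. For these families, this removes both the ansatz and the factor $N$ from the bound in [9].

### 4.3 Optimality

**Theorem 4.4.** *Assume (4.7), and let $\sigma>0$. Let $u_0\in\mathcal S^*(M_0)$ be smooth, with determining equations elliptic at $z_0$. Suppose that it has a symmetry $X_0\in H^\ell(Z_0)$ with $X_0(z_0)\ne0$. Then there are $M$ and $c>0$ such that, for uniform sampling and large $N$, every estimator $\mathcal G$ satisfies*

$$\sup_{u\in\mathcal S^*(M)}\mathbb P_u\Big(\mathcal L(\mathcal G,u)\ge cN^{-\frac{s-1}{2s+n+m}}\Big)\ge\frac12.$$

*The bound holds even if $u$ is known to be the image of $u_0$ under a point transformation.*

*Proof.* Let $B\Subset Z_2$ be a small ball about $z_0$, on a neighborhood of whose closure (4.2) applies and $X_0\ne0$. Put $h=N^{-1/(2s+D)}$, and place $K'\asymp h^{-D}$ disjoint balls of radius $h$, with centers $z_j$, inside $B$. Fix a nonzero smooth $\mathbb R^m$-valued function $\vartheta$ supported in the unit ball. For $\omega\in\{0,1\}^{K'}$ and small $a>0$, define

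$$\phi_\omega(z)=ah^s\sum_j\omega_j\vartheta\Big(\frac{z-z_j}h\Big),\qquad\Phi_\omega(x,u)=(x,u+\phi_\omega(x,u)),\qquad u_\omega=u_0+\phi_\omega\circ\pi_{u_0}.$$

For large $N$, the $\Phi_\omega$ are diffeomorphisms equal to the identity outside $B$. They are bounded in $\mathcal C^s$ and converge to the identity in $\mathcal C^{s-1}$.

*The families lie in the class.* Each $u_\omega$ is rich. It solves the transformed equation, which again has the form (2.1) because $\mathcal I$ is closed under lowering indices. Under the transformation, both $\partial_1^pu-F(y_u)$ and $QX$ are multiplied by $I+\partial_u\phi_\omega$. Linearizing at a solution therefore gives

$$\mathcal P_{u_\omega}(\Phi_{\omega*}X)=\big((I+\partial_u\phi_\omega)\circ\pi_{u_0}\big)\,\mathcal P_{u_0}X.$$

Thus $\mathfrak g_\omega=\Phi_{\omega*}\mathfrak g_0$. The matrix factor and its inverse are uniformly bounded on $W_1^*$. The maps $\Phi_{\omega*}^{\pm1}$ are uniformly bounded on $H^{-1}$, $L^2$ and $H^{s-1}$, and $\chi_j\circ\Phi_\omega=\chi_j$. Hence (4.6) transfers, and all $u_\omega$ lie in one class $\mathcal S^*(M)$.

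*Their algebras are separated.* Suppose that $\omega$ and $\omega'$ differ in at least $K'/8$ places. The field $E=(\Phi_{\omega'}^{-1}\circ\Phi_\omega)_*X_0-X_0$ is supported in $\overline B$, and

$$E=\big(0,\ X_0\cdot\nabla_z(\phi_\omega-\phi_{\omega'})\big)+O(h^s)$$

uniformly. Since $X_0\ne0$ on $\overline B$, we have $\|E\|_{L^2}\gtrsim h^{s-1}$.

For a square integrable $V\in\mathfrak g_0(Z_2)$, integration by parts and (4.2) give

$$|\langle E,V\rangle|\lesssim h^s\|V\|_{H^1(B)}\lesssim h^s\|V\|_{L^2(Z_2)}.$$

The projection of $E$ onto the closure of these $V$ is therefore $O(h^s)$. It follows that $\operatorname{dist}(X_0+E,\mathfrak g_0(Z_2))\gtrsim h^{s-1}$, and hence

$$\operatorname{dist}(\Phi_{\omega*}X_0,\mathfrak g_{\omega'}(Z_2))\gtrsim h^{s-1}.$$

The symmetries $\Phi_{\omega*}X_0$ are bounded in $H^\ell(Z_0)$. For small $c$, no set can therefore have error below $ch^{s-1}$ for both $u_\omega$ and $u_{\omega'}$.

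*The data cannot distinguish them.* The Varshamov–Gilbert bound provides at least $2^{K'/8}$ words with pairwise Hamming distances at least $K'/8$. The Kullback–Leibler divergences between the corresponding data laws are

$$\lesssim Na^2h^{2s}/\sigma^2\asymp a^2K'/\sigma^2.$$

For small $a$, Fano's inequality shows that every test among these words has maximal error probability at least $1/2$; see [24, Ch. 2] for both results. By separation, an estimate with error below $ch^{s-1}$ identifies the word. This proves the theorem. ∎

## 5 Examples

### 5.1 Ordinary and elliptic systems

Let (2.1) be any analytic ODE system or elliptic system, sampled through a smooth rich family. By Lemma 2.1, Assumption 4.1(b) holds at every generic point. The Korn inequality and the rate $N^{-(s-1)/(2s+n+m)}$ follow with no hypothesis on the symmetry algebra. For a scalar ODE of any order $p\ge2$, the rate is $N^{-(s-1)/(2s+2)}$. The result also covers the infinite-dimensional algebras of Liouville's equation $\Delta u=e^u$ and of linear elliptic equations with analytic coefficients.

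### 5.2 Heat equation and parabolic systems

Write the heat equation as $u_{xx}=u_t$, with orders $(2,1)$. Its determining equations are elliptic by Lemma 2.1 and reducible by Proposition 2.1. Consider

$$u=C_0+C_1x+C_2(x^2+2t)+C_3(x^3+6xt)+C_4(x^4+12x^2t+12t^2).$$

The vector $(u,u_x,u_t,u_{xt},u_{tt})$ is an invertible triangular function of $C$, so this family is rich. For $s\ge11$, its noisy values determine the whole algebra, including the infinite-dimensional superposition part, with error $N^{-(s-1)/(2s+3)}$.

By Proposition 2.1, Assumption 4.1 also holds at generic points for every analytic parabolic system (2.1) with finite-dimensional local algebras. This includes the Burgers and Kuramoto–Sivashinsky equations.

### 5.3 Wave and Korteweg–de Vries equations

Hyperbolic equations can have elliptic determining equations. For $u_{tt}=c(u_x)^2u_{xx}$, with $c$ analytic and $cc'\neq0$, the first factor in (2.4) is

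$$c(u_x)^2(\nu_x+u_x\nu_u)^2-(\nu_t+u_t\nu_u)^2.$$

If this vanishes on an open set of slopes, varying $u_t$ gives $\nu_u=0$, and varying $u_x$ then gives $\nu=0$. The proof of Lemma 2.1 applies, so Assumption 4.1(b) holds at generic points.

For the Korteweg–de Vries equation $u_{xxx}=-u_t-uu_x$, the symbol vanishes for every $w$ when $\nu_u=0$ and $\nu_t=\nu_x^3$. Its algebra is four-dimensional [14], so the Korn inequality fails by the converse in Theorem 4.2. Part 2 of Theorem 4.3 still recovers the complete algebra near generic points, with an exponent that approaches $1/2$ as $s$ grows.

### 5.4 A system with a slower rate

Without a stability hypothesis, the order of the equation does affect the best possible exponent.

**Proposition 5.1.** *Let $n=m=2$, $p_1=p_2=p\ge3$ and $\sigma>0$. There are $\Omega$ and $z_0$ with the following property. For $s$ satisfying (4.7), there are $M$ and $c>0$ such that, for uniform sampling and large $N$, every estimator satisfies*

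$$\sup_{\mathcal S(M)}\mathbb P\Big(\mathcal L\ge cN^{-\frac{s-1}{2s+2p}}\Big)\ge\frac13.$$

Since $2p>n+m$, this is slower than the rate in part 3 of Theorem 4.3.

*Proof.* For unknowns $(u,v)$, consider

$$\partial_x^pu=0,\qquad\partial_x^pv=\partial_t^pv+(u+f(t))^2.\tag{5.1}$$

For $f=0$, polynomial Cauchy data at $x=0$ give polynomial solutions. We thus obtain a polynomial family $(u,v)$ that is rich on a small box $\Omega$. Take $z_0\in\pi(\Omega)$.

Now let $f=\lambda^{-s}\cos\lambda t$. The pair $(u,v+g)$ solves (5.1) if $(\partial_x^p-\partial_t^p)g=2uf+f^2$. On polynomials of bounded degree, $\partial_x^p-(\partial_t+\mathrm i\lambda)^p$ has an inverse of norm $O(\lambda^{-p})$. Treat the frequencies $\lambda$ and $2\lambda$ in this way, and the constant part of $f^2$ by a multiple of $x^p$. This gives $\|g\|_{\mathcal C^k}\lesssim\lambda^{k-s-p}$ for $k\le s$.

Both families therefore lie in one class $\mathcal S(M)$. If $\lambda^{s+p}$ is a large multiple of $\sqrt N$, Pinsker's inequality bounds the total variation distance between their data laws by $1/3$. The second family has the symmetry $\partial_t-f'(t)\partial_u$, which is bounded in $H^\ell$. It remains to show that this field is at distance $\gtrsim\lambda^{1-s}$ from the algebra of the first family.

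Let $\xi\partial_x+\tau\partial_t+\alpha\partial_u+\beta\partial_v$ be a symmetry for $f=0$. The invariance condition for the second equation is polynomial in the derivative coordinates, so it holds for all complex jets satisfying (5.1) over $Z_2\cap\pi(\Omega)$. For a $p$th root of unity $\zeta$, add $\zeta^{J_1}$ to each coordinate $v_J$ with $|J|=p$. This preserves (5.1), and the prolongation formula gives

$$D_x\xi-D_t\tau+\zeta^{-1}D_x\tau-\zeta D_t\xi=0,$$

where $D_x,D_t$ are total derivatives. There are at least three such roots, so $\xi=\xi(x)$, $\tau=\tau(t)$, and $\xi'=\tau'=c_1$ is constant. Varying $\partial_t^pu$ then gives $\beta_u=0$. At the jet whose derivatives all vanish except $\partial_x^pv=u^2$, the condition reads

$$2u\alpha=(\partial_x^p-\partial_t^p)\beta+(\beta_v-pc_1)u^2.$$

On a small box in $Z_2\cap\pi(\Omega)$, choose $\theta(u)$ with $\int\theta=\int u^2\theta=0$ and $\int u\theta=1$. Then $\int u\theta\,(\alpha+f')\,\mathrm du=f'(t)$. By Cauchy–Schwarz, $\|\alpha+f'\|_{L^2(Z_2)}\gtrsim\lambda^{1-s}$.

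No set therefore has error below $c\lambda^{1-s}$ for both families. Every test between them has maximal error probability at least $1/3$, which proves the claim. ∎

## 6 Summary and discussion

The complete local symmetry algebra of an unknown equation can be recovered from noisy solution values without a library of generators, even when the algebra is infinite-dimensional. One estimator is consistent for every equation (2.1) sampled through a sufficiently smooth rich family. It converges polynomially for smooth families with reducible determining equations when $s$ is large, and at the minimax rate under the Korn inequality. In the last case, the order and the number of parameters enter only through the constants and the smoothness threshold (4.7).

The results have limits. They are local, they exclude first-order systems, and they require a rich family with observed parameters. The Korn constants are not explicit, and we do not claim that (4.7) is sharp. Algorithm 1 is analyzed in function space and has not been tested numerically here.

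Two questions remain open. One is the exact minimax rate for individual dispersive equations such as Korteweg–de Vries, where failure of the Korn inequality does not by itself imply a slower rate. The other is whether reducibility can be dropped for analytic parabolic systems, as it can for elliptic ones.

## Appendix A: Analytic determining equations

We prove Proposition 2.1. For $z\in\pi(\Omega)$, the components of $X\mapsto\mathcal PX(w)$ with $\pi(w)=z$ span a space $\mathcal R_z$ of linear forms on $p$-jets of vector fields. Its dimension is bounded and lower semicontinuous, hence locally constant on an open dense set.

At a point of this set, choose sampled jets that give a basis. Freeze their free derivative coordinates and vary $z$. By richness the jets remain sampled, so we obtain an analytic frame $\mathcal D$ of $\mathcal R_z$. Functions $\theta$ concentrated near the chosen jets give a second, smooth frame consisting of operators $\mathcal D_\theta$. The two frames differ by an invertible smooth matrix, which proves part 1.

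If $F$ is polynomial and independent of $z$, then $\mathcal R_z$ is spanned by the coefficients of a polynomial in the jet coordinates and does not depend on $z$. A constant basis $A$, with $S=T=I$, proves the last assertion of the proposition.

We next use the Riquier–Janet theorem in the following form [17, 19]. Outside a nowhere dense analytic set, finitely many differentiations and linear eliminations transform a linear analytic system $\mathcal DY=f$ into an equivalent passive system together with compatibility conditions $\mathcal D_1f=0$. The passive system expresses every derivative of $Y$ through certain *parametric* derivatives and derivatives of $f$. For compatible analytic $f$, an analytic solution exists for any prescribed values of the parametric derivatives at $z_0$, of which finitely many are nonzero. This gives part 2.

Under the hypothesis of part 3, there can be only finitely many parametric derivatives. Collect them in a vector $T_0X$. Modulo consequences,

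$$X=S_0T_0X,\qquad\partial_{z_i}T_0X=B_iT_0X$$

for analytic matrices $S_0,B_i$. Choose symmetries $X_1,\dots,X_r$ such that $H=(T_0X_1,\dots,T_0X_r)$ is the identity at $z_0$. Then $\partial_{z_i}H=B_iH$. Definition 2.3 holds with $T=H^{-1}T_0$, $Sc=\sum_ac_aX_a$ and $A=\nabla_z$. ∎

## Appendix B: Necessity of ellipticity

We prove the converse in Theorem 4.2. Suppose that a real $\nu\ne0$ and a unit vector $X_0\in\mathbb C^D$ satisfy $\Gamma_w(\nu)X_0=0$ for all $w\in\overline\Omega$ over $z_0$. Let $\varphi$ be smooth, with $\|\varphi\|_{L^2}=1$, and supported within a small distance $\delta$ of $z_0$. Put

$$\nu(\lambda)=\big((\lambda^{1/p_i}\nu_i)_i,\lambda^{1/p}\nu_u\big),\qquad X_\lambda=\varphi\,e^{\mathrm i\nu(\lambda)\cdot z}X_0,\qquad\Psi=\nu(\lambda)\cdot\pi.$$

The estimate extends to complex fields by taking real and imaginary parts. As $\lambda\to\infty$, $X_\lambda$ tends weakly to zero, so its distance to the finite-dimensional complexified algebra tends to one. We show that its residual can be made small.

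Let $0\le\beta\le1$ be smooth, equal to one where $|\nu^w|\le\rho$ and to zero where $|\nu^w|\ge2\rho$. If $\nu_u=0$, then $\beta=0$ for small $\rho$. Otherwise $(\pi,\nu_1^w)$ is a submersion. In both cases, a change of variables gives

$$|L(\beta QX_\lambda)|_0\lesssim\|\beta QX_\lambda\|_{L^2}\lesssim\rho^{1/2}.$$

Since $\partial_i\Psi=\lambda^{1/p_i}(\nu_i^w+o(1))$ in $\mathcal C^\infty$,

$$L\big((1-\beta)QX_\lambda\big)=\lambda e^{\mathrm i\Psi}(g+o(1)),\qquad g=(1-\beta)(\varphi\circ\pi)\Gamma_w(\nu)X_0.$$

The error tends to zero in $\mathcal C^\infty$, and all terms are supported in $\{|\nu^w|\ge\rho\}$. Split this set, by a partition of unity depending only on $\rho$, into pieces on which some $|\nu_i^w|\gtrsim\rho$.

On such a piece, pair with $\psi$ and integrate by parts $p_i$ times in $x_i$. This cancels the factor $\lambda$. The term containing $\partial_i^{p_i}\psi$ is at most $(c_\rho\|g\|_{L^2}+o(1))\|\psi\|_{W_0}$. One more integration by parts shows that the other terms are $o(1)\|\psi\|_{W_0}$. Therefore

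$$\limsup_{\lambda\to\infty}|P^\chi X_\lambda|_0\lesssim\rho^{1/2}+c_\rho\sup_{|\pi(w)-z_0|\le\delta}|\Gamma_w(\nu)X_0|.$$

By compactness, the supremum tends to zero with $\delta$. Choosing first $\rho$ and then $\delta$ small contradicts the estimate. ∎

## Appendix C: Local least squares

We prove Proposition 4.1. Consider cells of side comparable to $h$, with monomials rescaled to each cell. The expected Gram matrices have eigenvalues comparable to $Nh^d$. Suppose that $Nh^d\ge c_0\log N$ with $c_0$ large. By the matrix Chernoff inequality [23] and a union bound, all the empirical Gram matrices have eigenvalues comparable to $Nh^d$, with probability tending to one. In particular, every cell contains $O(Nh^d)$ points.

Condition on such locations, and subtract from each fit the Taylor polynomial of $u$ at the cell center. The remaining coefficient vector is a deterministic term of size $O(h^s)$ plus a centered Gaussian vector with covariance $O(\sigma^2/(Nh^d))$. The Gaussian vectors are independent across cells.

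For $h=b$, all of them are $O\big(\sqrt{\log N/(Nb^d)}\big)=O(b^s)$ with probability tending to one. Each derivative of a rescaled monomial or of the partition of unity costs a factor $b^{-1}$. This gives the bounds on $\hat u$. When $\sigma=0$, the same argument allows $b=(c_0\log N/N)^{1/d}$.

For $h=N^{-1/(2s)}$, the condition on $Nh^d$ holds because $s>d/2$. The bias of $\tilde u$ is $O(N^{-1/2})$ uniformly, and

$$\operatorname{Var}\langle g,\tilde u\rangle\lesssim\frac1{Nh^d}\sum_{\text{cells}}\Big(\int_{\text{cell}}|g|\Big)^2\lesssim\frac{\|g\|_{L^2}^2}N.\qquad∎$$
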